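# COX REGRESSION WHEN LIFETIMES ARE CENSORED AND MEASURED WITH ERROR: THE ROOT-$n$ THRESHOLD AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Cox's model when the censored lifetimes carry an additive error of known law, ordinary smooth of order $\alpha>1$, and no validation sample exists. The baseline hazard has Sobolev regularity $\beta$. The censoring density has regularity $\gamma$ in time and may depend arbitrarily on the covariates. We prove that the regression coefficient can be estimated at the parametric rate if and only if $\min(\beta,\gamma)\ge\alpha-1$ and $\beta+\gamma\ge2\alpha-3/2$. One explicit pairwise contrast estimator reaches this rate on the whole region, and we give its limit law. Outside the region we find the minimax rate, except when $\beta<\min(\alpha,\gamma)-1$. The lower bounds require a regularity condition on the error density, which the Laplace law satisfies. With Gaussian errors, no polynomial rate is possible.

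**Keywords.** Cox model; Censored data; Measurement error; Deconvolution; Minimax rate.

**AMS Subject Classification:** Primary 62N02; secondary 62G20, 62C20.

## 1. Introduction

We observe $n$ independent copies $O_i=(Y_i,\delta_i,Z_i)$ from the model
$$Y=(X\wedge C)+\varepsilon,\qquad \delta=\mathbb 1_{X\le C},\qquad h_X(t\mid Z)=e^{\theta^\top Z}h(t).\tag{1}$$
The lifetime $X$ and the censoring time $C$ are independent given the covariate $Z\in\mathbb R^d$. The error $\varepsilon$ is independent of $(X,C,Z)$ and has a known density $f_\varepsilon$. The baseline hazard $h$ and the law of $(C,Z)$ are unknown.

Our aim is to find how well the vector $\theta$ of log hazard ratios can be estimated. Without noise, partial likelihood gives the rate $\sqrt n$ with no smoothness condition on $h$ or on the censoring (Cox, 1972; Andersen and Gill, 1982). Noise hides the order of the times, and with it the risk sets on which this method rests.

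Most work on measurement error in hazard regression concerns the covariates; see Nakamura (1992) and Martin-Magniette and Taupin (2009). For errors in the outcome, Abrevaya and Hausman (1999) recover the direction of $\theta$ by a rank method, and Meier et al. (2003) treat misclassification in discrete time. Oh et al. (2018) give an approximate correction by simulation and extrapolation, and Oh et al. (2021) use a validation sample. Hait (2026) points out that mismeasured event times call for new theory. We know of no earlier convergence rate, or lower bound, for $\theta$ in model (1).

The closest references treat (1) without covariates, by deconvolution (Stefanski and Carroll, 1990; Fan, 1991). Comte, Samson and Stirnemann (2018) estimate $h$ by a quotient. Xiong et al. (2026) estimate the survival function from privatized times. Comte, Mabon and Samson (2017), our starting point, use a regression contrast. Under a condition on the boundary bias, they obtain the squared risk $n^{-2\beta/(2\alpha+2\beta+1)}$ for $h$, whatever the regularity of the censoring law.

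One might therefore expect this regularity to be irrelevant for $\theta$ too. We show that it matters as much as that of $h$: the parametric rate is attainable exactly when
$$\beta\wedge\gamma\ge\alpha-1\qquad\text{and}\qquad\beta+\gamma\ge2\alpha-\tfrac32.\tag{2}$$
Moreover, whenever $\beta\ge(\alpha\wedge\gamma)-1$, the minimax squared risk has order
$$\psi_n=\frac1n+n^{-2\tau/\Omega},\qquad\tau=\beta+\gamma+1,\quad\Omega=2\alpha+\beta+\gamma+\big(|\beta-\gamma|\vee\tfrac12\big).\tag{3}$$

Several ingredients are borrowed. Comparing pairs of censored times goes back to Gehan (1965); see Gill and Schumacher (1987) for the related estimators of a hazard ratio. Truncated U-statistics come from the estimation of quadratic functionals (Bickel and Ritov, 1988; Butucea, 2007). Correcting them with a pilot estimator, and comparing two mixtures in the lower bound, follow Robins et al. (2008, 2009). The new ingredients are a contrast whose bias is a commutator, and pairs of Cox models with different coefficients and identical local moments.

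Section 2 gives the assumptions and the estimators. Section 3 contains the results, and Section 4 specializes them to Laplace errors. All proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notation and assumptions

We write $g^*(u)=\int e^{iux}g(x)\,dx$, and $\star$ for convolution. Let $e_k(t)=e^{2\pi ikt}$. For a 1-periodic function $u$, put
$$u[k]=\int_0^1ue_{-k},\qquad\|u\|_s^2=\sum_k(1+k^2)^s|u[k]|^2 .$$
The norm and scalar product of $\mathbb L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Pi_m$ is the projection on the frequencies $|k|\le m$. In these norms, a function compactly supported in $(0,1)$ is regarded as periodic.

Fix $\beta,\gamma\ge0$ and a large constant $L$. The class $\mathcal P(\beta,\gamma,L)$ consists of the models (1) satisfying the following conditions.

**(A1)** $Z\in[-1,1]^d$, $\operatorname{Var}(Z)\succeq L^{-1}I$, and $\theta\in\Theta=\{\vartheta:|\vartheta|\le L\}$.

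**(A2)** $L^{-1}\le h\le L$ on $[0,1]$, and $\|h\|_{H^\beta(0,1)}\le L$.

**(A3)** Follow-up ends at time 1, so $C\le1$. On $[0,1]$,
$$G_z(t):=\mathbb P(C\ge t\mid Z=z)=1-\int_0^tg_z,$$
with $0\le g_z\le L$, $\|g_z\|_{H^\gamma(0,1)}\le L$ and $G_z(1)\ge L^{-1}$.

No regularity in $z$ is assumed. We set $R_z(t)=\mathbb P(X\wedge C\ge t\mid Z=z)$ and $\lambda_i=e^{\theta^\top Z_i}$. The minimax risk is
$$\mathcal R_n=\inf_{\hat\theta}\sup_{\mathcal P(\beta,\gamma,L)}\mathbb E|\hat\theta-\theta|^2 .$$

The upper bounds use only the first of the two conditions below.

**(N1)** $|f_\varepsilon^*(u)|\asymp(1+u^2)^{-\alpha/2}$ on $\mathbb R$, with $\alpha>1$. In particular, $f_\varepsilon$ is bounded and continuous.

**(N2)** $f_\varepsilon$ is positive, and of class $C^k$ outside $0$ for an integer $k\ge\alpha+1$. It satisfies $|f_\varepsilon^{(k)}(y)|\lesssim|y|^{\alpha-1-k}$ for $0<|y|\le1$, and $|f_\varepsilon'(y)|+|f^{(k)}_\varepsilon(y)|\lesssim f_\varepsilon(y)$ for $|y|\ge1$.

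Both hold for the symmetrized Gamma laws $f_\varepsilon^*(u)=(1+b^2u^2)^{-\alpha/2}$, which include the Laplace law ($\alpha=2$). Constants hidden in $\lesssim$ depend only on $\alpha,\beta,\gamma,L,d,f_\varepsilon$ and the fixed auxiliary functions.

### 2.2. Definition of the contrast

For $\phi\in H^\alpha(\mathbb R)$, define $D\phi\in\mathbb L^2(\mathbb R)$ by $(D\phi)^*(u)=\phi^*(u)/f_\varepsilon^*(-u)$. Parseval's formula gives $\mathbb E\,D\phi(x+\varepsilon)=\phi(x)$ for every $x$.

Fix a nonzero real $w\in C_c^\infty(0,1)$, and a real $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[0,1]$. For periodic $\phi$, set
$$N_i(\phi)=\delta_i\,D(w\phi)(Y_i),\qquad T_i(\phi)=D\Big(\chi\int_0^{\,\cdot}w\phi\Big)(Y_i).$$
These replace the integrals of $w\phi$ against the counting process and the at-risk process. With $r_i=wR_{Z_i}$,
$$\mathbb E[N_i(\phi)\mid Z_i]=\lambda_i\int\phi\,hr_i,\qquad\mathbb E[T_i(\phi)\mid Z_i]=\int\phi\,r_i .\tag{4}$$
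The conditional density of $Y_i$ is at most $\|f_\varepsilon\|_\infty$, so (N1) gives
$$\mathbb E[|N_i(\phi)|^2\mid Z_i]\lesssim\|\phi\|_\alpha^2,\qquad\mathbb E[|T_i(\phi)|^2\mid Z_i]\lesssim\|\phi\|_{\alpha-1}^2 .\tag{5}$$

Let $\kappa:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Define $K=K_m$ by $(Ku)[k]=\kappa(k/m)u[k]$. Our weights and contrast are
$$W_{ij}=\sum_k\kappa(k/m)N_i(e_k)T_j(e_{-k}),\qquad\Gamma_n(\vartheta)=\frac1{n(n-1)}\sum_{i\ne j}W_{ij}\,e^{\vartheta^\top(Z_j-Z_i)/2}.\tag{6}$$
Both are real. The estimator $\hat\theta_m$ is a minimizer of $\Gamma_n$ over $\Theta$.

To see why this works, note that (4) gives $\mathbb E[W_{12}\mid Z_1,Z_2]=\lambda_1\langle hr_1,Kr_2\rangle$. As $m\to\infty$, the scalar product tends to $\int hr_1r_2$, which is symmetric in the two individuals. Hence
$$\mathbb E\,\Gamma_n(\vartheta)\longrightarrow\mathbb E\Big[\sqrt{\lambda_1\lambda_2}\,\cosh\Big(\tfrac12(\vartheta-\theta)^\top(Z_2-Z_1)\Big)\int hr_1r_2\Big].$$
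The limit is strongly convex, with its minimum at $\theta$. Neither $h$ nor the censoring law has to be estimated.

### 2.3. A correction for very smooth hazards

One more step is needed when (2) fails and $\beta>\gamma+2$. Choose real $w_0,w_1\in C_c^\infty(0,1)$ with $w_0=1$ on the support of $w$ and $w_1=1$ on that of $w_0$. Define $N_i^0,T_i^0$ as above, with $w_0$ in place of $w$.

Let $m_0=\lceil n^{1/(2\alpha+2\beta+1)}\rceil$, and let $L'$ bound $\|w_1h\|_\beta$ under (A2). Let $\mathcal S$ be the set of real trigonometric polynomials $q$ of degree at most $m_0$ with $\|q\|_\beta\le L'$. With $n_0=\lfloor n/2\rfloor$, put
$$\hat F_k(\vartheta,q)=\frac1{n_0}\sum_{i\le n_0}\binom{1}{Z_i}\Big(N_i^0(e_{-k})-e^{\vartheta^\top Z_i}T_i^0(qe_{-k})\Big).$$
The pilot $(\tilde\theta,\tilde h)$ minimizes $\sum_{|k|\le2m_0}|\hat F_k|^2$ over $\Theta\times\mathcal S$. The equations $\hat F_k=0$ are a version with covariates of the normal equations of Comte, Mabon and Samson (2017).

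For a function $u$, write $[K,u]r=K(ur)-uKr$. The operator $M=[K,\tilde h]$ has matrix $M_{kl}=(\kappa(k/m)-\kappa(l/m))\tilde h[k-l]$. The corrected estimator $\check\theta_m$ minimizes the contrast (6), computed on the observations $i>n_0$, with the weights
$$\check W_{ij}=W_{ij}-\tfrac12e^{\tilde\theta^\top Z_i}W_{ij}^c,\qquad W^c_{ij}=\sum_{k,l}M_{kl}T_i(e_{-l})T_j(e_k).$$

## 3. Risk bounds and optimality

### 3.1. Upper bounds

Put
$$V_n(m)=\frac{m^{2(\alpha-1-\beta\wedge\gamma)_+}}{n}+\frac{m^{4\alpha-1}}{n^2}.$$

**Proposition 3.1.** *Assume (N1) and $\beta-2\le\gamma\le\beta+1$. For all $m\ge1$ and $n\ge2$, uniformly over $\mathcal P(\beta,\gamma,L)$,*
$$\mathbb E|\hat\theta_m-\theta|^2\lesssim m^{-2\tau}+V_n(m).$$

**Proposition 3.2.** *Assume (N1) and $\beta>\gamma+2$. For $m=\lceil n^{1/\Omega}\rceil$ and $n\geq4$, the same bound holds for $\check\theta_m$.*

### 3.2. Lower bound and discussion about the rate

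**Theorem 3.3.** *Assume (N1) and (N2). For all $\beta,\gamma\ge0$ and all $L$ large enough, $\mathcal R_n\gtrsim\psi_n$.*

Together these bounds give the main result.

**Theorem 3.4.** *Assume (N1) and (N2), and let $L$ be large enough.*

*(i) $\mathcal R_n=O(1/n)$ if and only if (2) holds. In that case $\hat\theta_m$ with $m=\lceil n^{1/(4\alpha-1)}\rceil$ attains this rate. Otherwise $n\mathcal R_n$ grows at least like a positive power of $n$.*

*(ii) If $\beta\ge(\alpha\wedge\gamma)-1$, then $\mathcal R_n\asymp\psi_n$.*

**Comment about the threshold.** The two conditions in (2) have different origins. If one nuisance function is rough, an undetectable oscillation of the other can combine with it and imitate a change of $\theta$. This gives the first condition. If both are moderately rough, they can oscillate with shared random signs whose correlation cannot be detected. This gives the second. The cut-off in (i) depends on neither $\beta$ nor $\gamma$.

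**The remaining case.** For $\beta<(\alpha\wedge\gamma)-1$ we do not obtain the exact rate. Theorem 3.3, and Proposition 3.1 with $\gamma$ lowered to $\beta+1$, give
$$n^{-(\beta+\gamma+1)/(\alpha+\gamma)}\lesssim\mathcal R_n\lesssim n^{-2(\beta+1)/(\alpha+\beta+1)}.$$

The next result shows that polynomial rates do not extend to Gaussian errors.

**Proposition 3.5.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For all $\beta,\gamma\ge0$ and $L$ large enough, there is $b<\infty$ such that $\mathcal R_n\ge(\log n)^{-b}$ for large $n$.*

### 3.3. Limit law

Let $\xi_\vartheta(z,z')=\frac12(z'-z)e^{\vartheta^\top(z'-z)/2}$ and $\phi_z=\mathbb E[\xi_\theta(z,Z)\,wR_Z]$. Define
$$\ell_i=N_i(\phi_{Z_i})-\lambda_iT_i(h\phi_{Z_i}),\qquad\Sigma=\mathbb E\,\ell_1\ell_1^\top,$$
$$H=\tfrac14\,\mathbb E\Big[(Z_2-Z_1)(Z_2-Z_1)^\top\sqrt{\lambda_1\lambda_2}\int hr_1r_2\Big].$$
The empirical version of $\ell_i$ is
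$$\hat\ell_i(\vartheta)=\frac1{n-1}\sum_{j\ne i}\big(\xi_\vartheta(Z_i,Z_j)W_{ij}+\xi_\vartheta(Z_j,Z_i)W_{ji}\big).$$

**Theorem 3.6.** *Assume (N1), $\beta\wedge\gamma\ge\alpha-1$ and $\beta+\gamma>2\alpha-3/2$. Take $m=\lceil(n/\log n)^{1/(4\alpha-1)}\rceil$. For each model in $\mathcal P(\beta,\gamma,L)$ with $|\theta|<L$,*
$$\sqrt n(\hat\theta_m-\theta)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$
*Moreover, $\nabla^2\Gamma_n(\hat\theta_m)\to H$ and $n^{-1}\sum_i\hat\ell_i(\hat\theta_m)\hat\ell_i(\hat\theta_m)^\top\to\Sigma$ in probability.*

## 4. Illustrations

Laplace errors are used in the experiments of Comte, Mabon and Samson (2017), and are added on purpose in local privacy mechanisms (Xiong et al., 2026). For them, (2) reads
$$\beta\ge1,\qquad\gamma\ge1,\qquad\beta+\gamma\ge5/2.$$
Theorem 3.4 gives the exact rate for every $\beta\ge1$ and every $\gamma\ge0$.

| | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ |
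|---|---|---|---|
| $\beta=1$ | $n^{-2/3}$ | $n^{-12/13}$ | $n^{-1}$ |
| $\beta=2$ | $n^{-3/4}$ | $n^{-1}$ | $n^{-1}$ |
| $\beta=3$ | $n^{-4/5}$ | $n^{-1}$ | $n^{-1}$ |

TABLE 1. Order of the minimax squared risk for $\theta$ under Laplace errors.

If the censoring density is only known to be bounded, the risk has order $n^{-(\beta+1)/(\beta+2)}$ for $\beta\geq1/2$. No finite regularity of the baseline then restores the parametric rate.

In the parametric region, about $n^{1/7}$ frequencies suffice. For each frequency, the double sum in (6) is a product of two single sums minus its diagonal. Once the $N_i(e_k)$ and $T_i(e_k)$ are stored, one evaluation of the contrast costs $O(nm)$ operations.

## 5. Proofs

### 5.1. About Sobolev norms and commutators

For $s\ge1$, the space $H^s(0,1)$ is stable under composition with smooth functions, and its elements multiply $H^{s'}(0,1)$ for $0\le s'\le s$. Therefore $R_z=G_z\exp(-e^{\theta^\top z}\int_0^\cdot h)$ is Lipschitz and bounded below, uniformly in $z$, and
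$$\|r_i\|_{1+\beta\wedge\gamma}+\|hr_i\|_{\beta\wedge\gamma}\lesssim1.\tag{7}$$

**Lemma 5.1.** *Let $s\ge1$, and let $u,r,\bar r$ be real periodic functions with $u\in\mathbb L^2$ and $\|r\|_s,\|\bar r\|_s\lesssim1$. Then*
$$|\langle[K,u]r,\bar r\rangle|\lesssim m^{-2s-1}\sum_{|l|\le m/4}|l\,u[l]|+m^{-s}\|u-\Pi_{m/4}u\|.$$

*Proof.* The contribution of $\Pi_{m/4}u$ is
$$\sum_{|l|\le m/4}u[l]\sum_k\Big(\kappa\big(\tfrac km\big)-\kappa\big(\tfrac{k-l}m\big)\Big)r[k-l]\,\bar r[-k].$$
The bracket is $O(|l|/m)$, and it vanishes unless $|k|,|k-l|\ge m/4$. The Cauchy–Schwarz inequality in $k$ gives the first term.

For $v=u-\Pi_{m/4}u$, write
$$\langle[K,v]r,\bar r\rangle=\big\langle v,\ r(K-I)\bar r-\bar r(K-I)r\big\rangle.\tag{8}$$
The functions $r,\bar r$ are bounded, and $\|(K-I)r\|+\|(K-I)\bar r\|\lesssim m^{-s}$. This gives the second term. $\square$

By the identity (8), $\langle[K,u]r_1,r_2\rangle$ depends only on the values of $u$ on the support of $w$.

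### 5.2. Proof of Proposition 3.1

The loss is bounded, so we may assume that $m$ is large.

*Variance.* For a bounded function $\xi$, let
$$U(\xi)=\frac1{n(n-1)}\sum_{i\ne j}\xi(Z_i,Z_j)W_{ij}.$$
By (4),
$$\mathbb E[W_{12}\mid O_1,Z_2]=N_1(Kr_2),\qquad\mathbb E[W_{12}\mid Z_1,O_2]=\lambda_1T_2(K(hr_1)).\tag{9}$$
By (5) and (7), both have second moment $\lesssim m^{2(\alpha-1-\beta\wedge\gamma)_+}$. Applying (5) first to $N_1$, given $O_2$, and then to $T_2$ yields
$$\mathbb EW_{12}^2\lesssim\sum_{|k|\le m}(1+k^2)^{2\alpha-1}\lesssim m^{4\alpha-1}.\tag{10}$$
Hoeffding's decomposition now gives $\operatorname{Var}U(\xi)\lesssim\|\xi\|_\infty^2V_n(m)$.

Expand $e^{\vartheta^\top(Z_j-Z_i)/2}$ as a power series in $\vartheta$, and apply this bound to each coefficient. The triangle inequality in $\mathbb L^2(\mathbb P)$ gives
$$\mathbb E\sup_{\vartheta\in\Theta}|\nabla^p\Gamma_n(\vartheta)-\mathbb E\nabla^p\Gamma_n(\vartheta)|^2\lesssim V_n(m),\qquad p=1,2.\tag{11}$$

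*Convexity.* We have
$$\mathbb E[W_{12}\mid Z_1,Z_2]=\lambda_1\int hr_1r_2+O(1/m)\gtrsim1.$$
By (A1), $\mathbb E\nabla^2\Gamma_n\succeq2c_0I$ on $\Theta$ for some $c_0>0$. By (11) and Markov's inequality, $\nabla^2\Gamma_n\succeq c_0I$ on $\Theta$, except on an event of probability $\lesssim V_n(m)$. Outside that event, $\Gamma_n(\hat\theta_m)\le\Gamma_n(\theta)$ implies $|\hat\theta_m-\theta|\le2|\nabla\Gamma_n(\theta)|/c_0$. Thus
$$\mathbb E|\hat\theta_m-\theta|^2\lesssim|\mathbb E\nabla\Gamma_n(\theta)|^2+V_n(m).\tag{12}$$

*Bias.* The factor $\lambda_1\xi_\theta(Z_1,Z_2)=\frac12(Z_2-Z_1)\sqrt{\lambda_1\lambda_2}$ changes sign when the two individuals are exchanged. So only the antisymmetric part of $\langle hr_1,Kr_2\rangle$ contributes:
$$\mathbb E\nabla\Gamma_n(\theta)=\tfrac12\,\mathbb E\big[\lambda_1\xi_\theta(Z_1,Z_2)\langle[K,h]r_1,r_2\rangle\big].\tag{13}$$
The following lemma completes the proof. $\square$

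**Lemma 5.2.** *If $\beta-2\le\gamma\le\beta+1$, then $|\langle[K,h]r_1,r_2\rangle|\lesssim m^{-\tau}$.*

#### 5.2.1. Proof of Lemma 5.2

• *Case $\gamma\le\beta\le\gamma+2$.* Apply Lemma 5.1 with $u=w_0h$ and $s=\gamma+1$. Its second term is $O(m^{-\tau})$. So is the first, because
$$\sum_{|l|\le m}|l\,u[l]|\le m^{\gamma+2-\beta}\sum_{l\ne0}|l|^{\beta-\gamma-1}|u[l]|\lesssim m^{\gamma+2-\beta}\|u\|_\beta .$$

• *Case $\beta<\gamma\le\beta+1$.* Here (7) alone is not enough. We use the fact that the roughest parts of $r_1$ and $r_2$ come from the same function $h$. By (8) and symmetry, it suffices to bound $\langle hr_1,(I-K)r_2\rangle$.

Let $J$ be the Fourier multiplier with symbol $(1-\kappa(k/m))/(2\pi ik)$, taken to be 0 at $k=0$. It is antisymmetric, and $(I-K)r_2=Jr_2'$.

Put $f=hr_1$ and $\varrho=w_0R_{Z_2}/R_{Z_1}$. Then $\|f\|_\beta$, $\|f\|_\infty$, $\|\varrho\|_{\beta+1}$ and $\|\varrho'\|_\infty$ are bounded, and
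$$r_2'=-\lambda_2\varrho f+e^{-\lambda_2\int_0^\cdot h}(wG_{Z_2})'.$$
The last term is bounded in $H^\gamma$, since $\gamma\le\beta+1$. Hence
$$\langle hr_1,(I-K)r_2\rangle=-\lambda_2\langle f,J(\varrho f)\rangle+O(m^{-\tau}).$$
Split $\varrho=\varrho_1+\varrho_2$ with $\varrho_1=K_{m/4}\varrho$. First,
$$|\langle f,J(\varrho_2f)\rangle|\le\|Jf\|\,\|\varrho_2\|\,\|f\|_\infty\lesssim m^{-2\beta-2}.$$
Next, antisymmetry gives $\langle f,J(\varrho_1f)\rangle=\frac12\langle f,[J,\varrho_1]f\rangle$. The matrix of $[J,\varrho_1]$ vanishes unless both frequencies are at least $m/4$ in absolute value. So this term is $\lesssim m^{-2\beta}\|[J,\varrho_1]\|_{\rm op}$.

Let $\check\kappa(x)=\int\kappa(v)e^{2\pi ivx}dv$ and $\mathcal J=\mathbb 1_{(0,\infty)}-\int_{-\infty}^\cdot\check\kappa$. The function $\mathcal J$ is bounded and rapidly decreasing, and $Jf(t)=\int_{\mathbb R}\mathcal J(mx)f(t-x)\,dx$. Also $\|\varrho_1'\|_\infty\le\|\check\kappa\|_{\mathbb L^1}\|\varrho'\|_\infty\lesssim1$. Therefore
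$$\|[J,\varrho_1]\|_{\rm op}\lesssim\int|x\,\mathcal J(mx)|\,dx\lesssim m^{-2}.$$
Since $2\beta+2\ge\tau$, the lemma follows. $\square$

### 5.3. Proof of Proposition 3.2

We may take $n$ large. Let $u=w_0(h-\tilde h)$ and $\eta=|\tilde\theta-\theta|+\|u\|$. Note that $\|u\|_\beta\lesssim1$. We use the following lemma, proved below.

**Lemma 5.3.** $\mathbb E\eta^2\lesssim m_0^{-2\beta}$.

Condition on the pilot. Here $\Omega=2\alpha+2\beta$, so $m_0\le m$, and $M$ involves only frequencies up to $2m$.

The two projections of $W^c_{12}$, as in (9), are $-T_1(Mr_2)$ and $T_2(Mr_1)$. We have $\|Mr_i\|_{\gamma+1}\lesssim1$. By (5),
$$\mathbb E|W_{12}^c|^2\lesssim m^{4\alpha-4}\sum_{k,l}|M_{kl}|^2\lesssim m^{4\alpha-3}.$$
By (8), $\mathbb E[W^c_{12}\mid Z_1,Z_2]=\langle Mr_1,r_2\rangle=O(1/m)$. So the variance and convexity steps above are unchanged, and (12) holds conditionally for the corrected contrast.

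In (13), the scalar product is replaced by
$$\langle[K,u]r_1,r_2\rangle+\big(1-e^{(\tilde\theta-\theta)^\top Z_1}\big)\langle[K,\tilde h]r_1,r_2\rangle .$$
Splitting the sum at $m_0$ and using $\beta>2$ gives $\sum_l|l\,u[l]|\lesssim m_0^{3/2}(\eta+m_0^{-\beta})$. Also $\sum_l|l\,\tilde h[l]|\lesssim1$. By Lemma 5.1, the conditional bias is
$$\lesssim m^{-\tau}+m^{-2\gamma-3}m_0^{3/2}(\eta+m_0^{-\beta}).$$
Finally,
$$\frac{\beta-3/2}{2\alpha+2\beta+1}\ge\frac{\beta-2}{2\alpha+2\beta},$$
so $m_0^{3/2-\beta}\lesssim m^{2-\beta}$. By Lemma 5.3, the bias has mean square $\lesssim m^{-2\tau}$. $\square$

#### 5.3.1. Proof of Lemma 5.3

Let $s_\vartheta(t)=\mathbb E[e^{\vartheta^\top Z}R_Z(t)]$ and $\mathbf s_\vartheta=(s_\vartheta,\nabla_\vartheta s_\vartheta)$. By (4), $\mathbb E\hat F_k(\vartheta,q)$ is the $k$th Fourier coefficient of
$$F(\vartheta,q)=w_0(h\mathbf s_\theta-q\mathbf s_\vartheta).$$
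Let $\zeta^2$ be the supremum over $\Theta\times\mathcal S$ of $\sum_{|k|\le2m_0}|\hat F_k-\mathbb E\hat F_k|^2$. The polynomial $q$ enters through a convolution with $(q[l])_l$, whose $\ell^1$ norm is bounded on $\mathcal S$. Young's inequality, (5) and the power series argument used for (11) give
$$\mathbb E\zeta^2\lesssim m_0^{2\alpha+1}/n\lesssim m_0^{-2\beta}.$$

Write $F=(F^0,F^1)=F(\tilde\theta,\tilde h)$. Comparing the pilot with $(\theta,\Pi_{m_0}(w_1h))$, we get
$$\|\Pi_{2m_0}F\|\lesssim\zeta+m_0^{-\beta}.\tag{14}$$

Put $\bar z_\vartheta=\nabla_\vartheta\log s_\vartheta$. Its Jacobian is the covariance of $Z$ under a reweighting that is bounded above and below. By (A1), $|\bar z_\theta-\bar z_{\tilde\theta}|\gtrsim|\theta-\tilde\theta|$ at every $t$. The identities
$$F^1-\bar z_{\tilde\theta}F^0=w_0hs_\theta(\bar z_\theta-\bar z_{\tilde\theta}),\qquad F=w_0h(\mathbf s_\theta-\mathbf s_{\tilde\theta})+u\,w_1\mathbf s_{\tilde\theta}$$
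then give $\eta\lesssim\|F\|$.

In the second identity, the first term has $H^1$ norm $\lesssim\eta$. Replacing both factors $u$ and $w_1\mathbf s_{\tilde\theta}$ by their projections $\Pi_{m_0}$ produces a polynomial of degree at most $2m_0$. The first factor changes by $O(m_0^{-\beta})$ in $\mathbb L^2$, and the second by $O(m_0^{-1/2})$ uniformly. Thus
$$\|F-\Pi_{2m_0}F\|\lesssim m_0^{-1/2}\eta+m_0^{-\beta}.$$
With (14), this gives $\eta\lesssim\zeta+m_0^{-\beta}$ for large $n$. $\square$

### 5.4. Proof of Theorem 3.3

It suffices to treat $d=1$ with $Z$ uniform on $\{0,1\}$, since independent coordinates with zero coefficients can be appended.

The reference model has $\theta=0$, $h=1$ and $G_z(t)=e^{-t}$. Its at-risk function is $R(t)=e^{-2t}$. Changing $\theta$ by a small multiple of $n^{-1/2}$ gives the bound $1/n$, even without noise. It remains to prove the bound $n^{-2\tau/\Omega}$.

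Let $c>0$ be a small constant, on which the hidden constants will not depend. Put
$$m=\lceil n^{1/\Omega}\rceil,\qquad\epsilon=c\,m^{-1-\beta\wedge\gamma},\qquad\Delta=c^2m^{-\tau},\qquad\lambda=\frac1{1-\Delta}.$$
Hypothesis $\mathsf H_0$ will have $e^\theta=1$, and $\mathsf H_1$ will have $e^\theta=\lambda$.

We specify a model by $\theta$, $h$, $R_0$ and $R_1$. In group $z$, the events and the censorings have subdensities
$$p_{z,1}=e^{\theta z}hR_z,\qquad p_{z,0}=-R_z'-p_{z,1}\tag{15}$$
on $(0,1)$. There is also a censored mass $R_z(1)$ at 1. We write $p$ for the vector of the four subdensities.

Let $I_j=[j/m,(j+1)/m)$ for $0\le j<m$. A *$j$-atom* is a bounded function supported in $I_j$ and orthogonal to the polynomials of degree less than $k$, where $k$ comes from (N2). We need three lemmas.

**Lemma 5.4.** *For $c$ small, $m$ large and each $\omega\in\{-1,1\}^m$, there are models in $\mathcal P(\beta,\gamma,L)$ satisfying $\mathsf H_0$ and $\mathsf H_1$, with $R_z(1)=e^{-2}$ and, componentwise,*
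$$p^{(0)}_\omega=R+\sum_j\omega_jA_j,\qquad p^{(1)}_\omega=p^{(0)}_\omega+\sum_j(\omega_jB_j+E_j).$$
*The components of $A_j,B_j,E_j$ are $j$-atoms that do not depend on $\omega$, and*
$$\|A_j\|_\infty\lesssim cm^{-\beta\wedge\gamma},\qquad\|B_j\|_\infty\lesssim cm^{-\beta\vee\gamma},\qquad\|E_j\|_\infty\lesssim\Delta .$$

**Lemma 5.5.** *Let $\nu_j(y)=f_\varepsilon(y)\{m^{-1}+(1+|my-j|)^{-2}\}$. Then $\sum_j\nu_j\lesssim f_\varepsilon$. Every $j$-atom $a$ with $|a|\le1$ satisfies*
$$|a\star f_\varepsilon|\lesssim\nu_j/m,\qquad\int(a\star f_\varepsilon)^2/\nu_j\lesssim m^{-2\alpha-1}.$$

**Lemma 5.6.** *Let $\mathbb Q_\nu$ be the law of a Poisson process with integrable intensity $\nu$, and put $|a|_\nu^2=\int a^2/\nu$. Suppose that $|a|,|b|,|e|\le\nu/4$ and $|a|_\nu,|b|_\nu,|e|_\nu\le1$. Then the squared Hellinger distance between*
$$\tfrac12\textstyle\sum_\pm\mathbb Q_{\nu\pm a}\qquad\text{and}\qquad\tfrac12\sum_\pm\mathbb Q_{\nu+e\pm(a+b)}$$
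*is at most an absolute constant times $(|a|_\nu+|b|_\nu)^2|b|_\nu^2+|e|_\nu^2$.*

By (N2), $f_\varepsilon(y-t)\asymp f_\varepsilon(y)$ uniformly in $y\in\mathbb R$ and $t\in[0,1]$. So in all these models, and in the reference model, the observed density is $\gtrsim f_\varepsilon(y)$ for each value of $(Z,\delta)$.

• *Case $|\beta-\gamma|\ge1/2$.* Here $\Omega=2\alpha+2(\beta\vee\gamma)$. Take all $\omega_j=1$. By the Cauchy–Schwarz inequality and Lemma 5.5, the $\chi^2$ divergence for one observation is
$$\lesssim\sum_j\int\frac{|(B_j+E_j)\star f_\varepsilon|^2}{\nu_j}\lesssim c^2m^{-\Omega}\le\frac{c^2}n .$$
For small $c$, the laws of the two samples are within $1/2$ in total variation.

• *Case $|\beta-\gamma|<1/2$.* Here $\Omega=2\alpha+\beta+\gamma+1/2$. Draw the signs independently and uniformly under both hypotheses. Replace the sample size by a Poisson variable of mean $2n$. This variable is at least $n$ with probability tending to one, so it suffices to bound the distance between the two Poisson mixtures.

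Let $\bar p$ be the observed density of the reference model on $\mathbb R\times\{0,1\}^2$. Fix $c_1>0$, independent of $c$, such that $c_1\sum_j\nu_j\le2\bar p$. Put
$$\mu_j=nc_1\nu_j,\qquad(a_j,b_j,\mathsf e_j)=n\,(A_j,B_j,E_j)\star f_\varepsilon.$$
Given $\omega$, the process is a superposition of $m+1$ independent Poisson processes. One has intensity $2n\bar p-\sum_j\mu_j$ under both hypotheses. The $j$th of the others has intensity $\mu_j+\omega_ja_j$ under $\mathsf H_0$, and $\mu_j+\mathsf e_j+\omega_j(a_j+b_j)$ under $\mathsf H_1$.

Revealing the components can only increase the distance. They remain independent after averaging over $\omega$, so the squared Hellinger distance is at most the sum of those of the components.

By Lemma 5.5, the pointwise conditions of Lemma 5.6 hold for large $m$, and
$$|a_j|_{\mu_j}^2\lesssim c^2m^{|\beta-\gamma|-1/2},\qquad|b_j|^2_{\mu_j}\lesssim c^2m^{-|\beta-\gamma|-1/2},\qquad|\mathsf e_j|_{\mu_j}^2\lesssim c^4m^{-1}.$$
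These are at most 1 for small $c$. By Lemma 5.6, each component contributes $O(c^4/m)$. So the laws of the two samples are again within $1/2$ in total variation, for $c$ small and $n$ large.

In both cases the two values of $\theta$ differ by at least $\Delta$. Le Cam's inequality gives $\mathcal R_n\gtrsim\Delta^2$, which has order $n^{-2\tau/\Omega}$. $\square$

#### 5.4.1. Proof of Lemma 5.4

On $I_j$ we use the local variable $x=mt-j$, and write $\omega$ for $\omega_j$. Call a function $v$ on $[0,1]$ *null* if
$$\int_0^1x^lv(x)e^{-2x/m}dx=0\qquad\text{for }0\le l<k.$$
Then $R(t)v(x)$ is a $j$-atom. If also $v\in C_c^\infty(0,1)$, the derivative in $t$ of $R(t)v(x)$ is a $j$-atom too.

Fix a nonzero $\varphi_0\in C_c^\infty(0,1)$ orthogonal to the polynomials of degree less than $k$. The function $\varphi=e^{2x/m}\varphi_0$ is null, and it tends smoothly to $\varphi_0$ as $m\to\infty$.

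Let $v_0$ be $\varphi_0$ or $\varphi_0'$. The $2k$ functions $x^l$ and $x^lv_0$, $0\le l<k$, are linearly independent, because $v_0$ is nonzero and vanishes near 0. Choose a space $\mathcal V\subset C_c^\infty(0,1)$ of dimension $2k$ in duality with them. For large $m$, and $v$ uniformly close to $v_0$ or $-v_0$, there is then a unique $y_v\in\mathcal V$ such that
$$y_v\quad\text{and}\quad vy_v-1\quad\text{are null}.\tag{16}$$
Indeed, (16) is a linear system whose matrix is close to a fixed invertible one. The map $v\mapsto y_v$ is bounded and Lipschitz, uniformly in $m$, and $y_{-v}=-y_v$.

Put $Q=R(1+\omega\epsilon\varphi)$. We shall use $\lambda-1=\lambda\Delta$, $m\epsilon=cm^{-\beta\wedge\gamma}$ and $\Delta/\epsilon=cm^{-\beta\vee\gamma}$.

• *Case $\gamma\le\beta$.* Under both hypotheses take $R_0=R$ and $R_1=Q$. Take $h=1$ under $\mathsf H_0$, and $h=1-\omega(\Delta/\epsilon)y_\varphi$ under $\mathsf H_1$.

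By (15), $p^{(0)}_\omega$ has the stated form. In group 0, the event density changes by $-\omega(\Delta/\epsilon)Ry_\varphi$. In group 1, it changes by
$$\omega\lambda R\Big(\Delta\epsilon\varphi-\frac\Delta\epsilon y_\varphi\Big)-\lambda\Delta R(\varphi y_\varphi-1).$$
The censoring densities change by the opposite amounts. By (16), all these terms are atoms of the required sizes.

• *Case $\beta<\gamma$.* Under both hypotheses take the baseline survival function $e^{-t}(1+\omega\epsilon\varphi)$, that is,
$$h=1-m\epsilon v_\omega,\qquad v_\omega=\frac{\omega\varphi'}{1+\omega\epsilon\varphi}.$$
Under $\mathsf H_0$ take $R_0=R_1=Q$. Then $p_{z,0}=Q$ and $p_{z,1}=hQ=-Q'-Q$, which have the stated form.

Under $\mathsf H_1$ keep $R_0=Q$, and take
$$R_1=Q+\rho,\qquad\rho=\frac\Delta{m\epsilon}R\,y_{v_\omega}.$$
Group 0 is unchanged. In group 1, the event density changes by
$$\lambda h(Q+\rho)-hQ=\lambda\big\{\Delta(hQ-R)+\rho-\Delta R(v_\omega y_{v_\omega}-1)\big\}.$$
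The censoring density changes by the opposite amount, minus $\rho'$.

For each value of $\omega$, these changes are $j$-atoms of size $O(\Delta/\epsilon)$. Let $\omega B_j$ and $E_j$ be their odd and even parts in $\omega$. Since $v_1+v_{-1}=O(\epsilon)$, we have $y_{v_1}+y_{v_{-1}}=O(\epsilon)$ in $\mathcal V$. The even parts of $\rho$ and $\rho'$ are therefore $O(\Delta)$, and so $E_j=O(\Delta)$.

• *Membership of the class.* Consider a sum of bumps, one in each cell, that are smooth and compactly supported in $x$, with $x$-derivatives of each order $O(a)$. Its $H^s$ norm is $O(am^s)$. This is immediate for integer $s$, and follows by interpolation otherwise.

In every model above, $h-1$ is such a sum with $a=cm^{-\beta}$. The censoring hazard $-R_z'/R_z-e^{\theta z}h$ is a constant $1+O(\Delta)$ plus such a sum with $a=cm^{-\gamma}$. For group 1 under $\mathsf H_1$ in the second case, this is seen from its expression
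$$1-\lambda\Delta h-\{\log(1+\rho/Q)\}'.$$
For small $c$, both hazards lie in $[1/2,3/2]$. Hence (A2) and (A3) hold for large $L$. $\square$

#### 5.4.2. Proof of Lemma 5.5

The bound on $\sum_j\nu_j$ is clear, and $\int\nu_j\lesssim1/m$. Put $s=|my-j|$.

If $s\ge2$, Taylor's formula, the vanishing moments and (N2) give
$$|a\star f_\varepsilon(y)|\lesssim m^{-k-1}f_\varepsilon(y)\{1+(s/m)^{\alpha-1-k}\}\lesssim m^{-\alpha}\nu_j(y),$$
because $k\ge\alpha+1$. This proves both claims on that region.

If $s<2$, then $\nu_j(y)\gtrsim1$ and $|a\star f_\varepsilon|\le\|f_\varepsilon\|_\infty/m$. Also $|a^*(u)|\le m^{-1}(1\wedge|u/m|^k)$. Parseval's formula and (N1) then give $\int(a\star f_\varepsilon)^2\lesssim m^{-2\alpha-1}$. $\square$

#### 5.4.3. Proof of Lemma 5.6

Let $\tilde\nu=\sqrt{\nu^2-a^2}$ and $g=\nu-\tilde\nu$, so that $0\le g\le a^2/\nu\le|a|$. The density of $\mathbb Q_{\tilde\nu+u}$ with respect to $\mathbb Q_{\tilde\nu}$ is
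$$\mathcal E(u)=e^{-\int u}\prod(1+u/\tilde\nu),$$
the product running over the points of the process.

In $\mathbb L^2(\mathbb Q_{\tilde\nu})$, the scalar product of $\mathcal E(u)$ and $\mathcal E(v)$ is $\exp\int uv/\tilde\nu$. So $\mathcal E(u)$ is isometrically represented by $\bigoplus_lu^{\otimes l}/\sqrt{l!}$. This map has bounded first and second derivatives on bounded subsets of $\mathbb L^2(1/\tilde\nu)$.

The map $u\mapsto\mathcal E(g+u)+\mathcal E(g-u)$ is even, so its derivative at $u$ is $O(|u|_\nu)$. The two mixture densities therefore differ in $\mathbb L^2(\mathbb Q_{\tilde\nu})$ by
$$O\big((|a|_\nu+|b|_\nu)|b|_\nu+|e|_\nu\big).$$
The first mixture density is at least $\sqrt{\mathcal E(g+a)\mathcal E(g-a)}=\exp(-\int g)\ge\exp(-1)$. This bounds the $\chi^2$ divergence, and hence the squared Hellinger distance. $\square$

### 5.5. Proof of Theorem 3.4

Condition (2) is equivalent to $2\tau\ge\Omega$. If it fails, Theorem 3.3 gives the negative part of (i).

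Suppose that it holds. If $|\beta-\gamma|>1$, lower the larger index until the difference is 1. This enlarges the class, up to a change of $L$, and leaves $\beta+\gamma\ge2\alpha-1$. So we may apply Proposition 3.1 with $2\tau\ge4\alpha-1$. For $m=\lceil n^{1/(4\alpha-1)}\rceil$, each term of its bound is $O(1/n)$. This proves (i).

For (ii), first suppose $\gamma>\beta+1$. The assumption then forces $\beta\ge\alpha-1$, so (2) holds and (i) applies. If $\gamma\le\beta+1$, use Proposition 3.1 or 3.2 with $m=\lceil n^{1/\Omega}\rceil$. The inequalities $\Omega\ge2\alpha+2(\beta\vee\gamma)$ and $\Omega\ge2\alpha+\beta+\gamma+1/2$ give $V_n(m)\lesssim n^{-1}+m^{-2\tau}$. Theorem 3.3 supplies the matching lower bound. $\square$

### 5.6. Proof of Proposition 3.5

We adapt the first construction of Lemma 5.4, with a single cell and $k=\lceil\log n\rceil$ moments. Matching moments of Gaussian mixtures is a classical device; see Cai and Low (2011).

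Let $v(t)=\cos(2k\arccos(1-2t))-1$, a polynomial vanishing at 0 and 1. Let $P_1,P_2$ be polynomials of degree less than $k$. In $\mathbb L^2$ of the arcsine law, $P_1-P_2$ and $P_2(v+1)$ are orthogonal, and the latter has half the squared norm of $P_2$. So the norm of $P_1+P_2v$ controls those of $P_1$ and $P_2$.

On polynomials of degree at most $3k$, this norm, the $\mathbb L^2(R\,dt)$ norm and any fixed $C^s$ norm are equivalent up to powers of $k$, by Markov's polynomial inequality. Apply Riesz representation in $\mathbb L^2(R\,dt)$, on the space $\{P_1+P_2v\}$, to the functional $P_1+P_2v\mapsto\int P_2R(1+\epsilon v)$, where $0<\epsilon\le1$. We obtain a polynomial $y$ with $\|y\|_{C^s}\le k^{O(1)}$ such that $Ry$ and $R(vy-1-\epsilon v)$ have $k$ vanishing moments.

Take $\epsilon=k^{-b_0}$, $\Delta=\epsilon^2$, $R_0=R$ and $R_1=R(1+\epsilon v)$. Compare $(e^\theta,h)=(1,1)$ with $(\lambda,1-\epsilon y)$, where $\lambda=1/(1-\Delta)$. Both models belong to the class if $b_0$ is large. The event densities differ by
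$$-\epsilon Ry\qquad\text{and}\qquad-\lambda R\{\epsilon y+\Delta(vy-1-\epsilon v)\},$$
and the censoring densities by the opposite amounts.

Each difference $a$ is bounded and has $k$ vanishing moments. By Jensen's inequality, the observed densities are $\gtrsim f_\varepsilon(\cdot-\frac12)$. Moreover,
$$\int\frac{(a\star f_\varepsilon)^2}{f_\varepsilon(\cdot-\frac12)}=\iint a(s)a(t)e^{(s-\frac12)(t-\frac12)/\sigma^2}ds\,dt\lesssim\sum_{l\ge k}\frac{\sigma^{-2l}}{l!}=o(1/n).$$
Le Cam's inequality gives $\mathcal R_n\gtrsim k^{-4b_0}$. $\square$

### 5.7. Proof of Theorem 3.6

As in Section 5.5, we may assume $|\beta-\gamma|\le1$, now with $2\tau>4\alpha-1$. By (13) and Lemma 5.2, $\mathbb E\nabla\Gamma_n(\theta)=o(n^{-1/2})$. By (10), the degenerate part of this U-statistic has variance $O(1/(n\log n))$.

By (9), its linear part is the centered average of
$$\ell_{i,m}=N_i(K\phi_{Z_i})-\lambda_iT_i(K(h\phi_{Z_i})).$$
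By (7), $\|\phi_z\|_\alpha$ and $\|h\phi_z\|_{\alpha-1}$ are bounded. So (5) and dominated convergence give $\ell_{1,m}\to\ell_1$ in $\mathbb L^2(\mathbb P)$. Also $\mathbb E\ell_1=0$ by (4). Hence $\sqrt n\,\nabla\Gamma_n(\theta)\Rightarrow\mathcal N(0,\Sigma)$.

By (11), $\nabla^2\Gamma_n$ converges uniformly in probability to a continuous function that equals $H$ at $\theta$. The matrix $H$ is positive definite by (A1). The estimator is consistent and $\theta$ is an interior point, so a Taylor expansion of $\nabla\Gamma_n(\hat\theta_m)=0$ gives the limit law.

Finally, conditioning on $O_1$ and using (10),
$$\mathbb E|\hat\ell_1(\theta)-\ell_{1,m}|^2\lesssim m^{4\alpha-1}/n\to0.$$
The bounds (9) and (10), with the power series argument, also give $\mathbb E\sup_\Theta|\nabla\hat\ell_1|^2\lesssim1$. Therefore $n^{-1}\sum_i|\hat\ell_i(\hat\theta_m)-\ell_i|^2\to0$ in probability. The law of large numbers for $\ell_i\ell_i^\top$ completes the proof. $\square$

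## References

Abrevaya, J. and Hausman, J. (1999). Semiparametric estimation with mismeasured dependent variables: an application to duration models for unemployment spells. *Ann. Économ. Statist.*, 55/56:243–275.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.*, 10:1100–1120.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, 35:1907–1930.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041.

Comte, F., Mabon, G., and Samson, A. (2017). Spline regression for hazard rate estimation when data are censored and measured with error. *Statist. Neerlandica*, 71:115–140.

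Comte, F., Samson, A., and Stirnemann, J. J. (2018). Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST*, 27:338–359.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc., Ser. B*, 34:187–220.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*, 52:203–223.

Gill, R. D. and Schumacher, M. (1987). A simple test of the proportional hazards assumption. *Biometrika*, 74:289–300.

Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.

Martin-Magniette, M.-L. and Taupin, M.-L. (2009). Estimation of the hazard function in a semiparametric model with covariate measurement error. *ESAIM Probab. Stat.*, 13:87–114.

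Meier, A. S., Richardson, B. A., and Hughes, J. P. (2003). Discrete proportional hazards models for mismeasured outcomes. *Biometrics*, 59:947–954.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics*, 48:829–838.

Oh, E. J., Shepherd, B. E., Lumley, T., and Shaw, P. A. (2018). Considerations for analysis of time-to-event outcomes measured with error: bias and correction with SIMEX. *Stat. Med.*, 37:1276–1289.

Oh, E. J., Shepherd, B. E., Lumley, T., and Shaw, P. A. (2021). Raking and regression calibration: methods to address bias from correlated covariate and time-to-event error. *Stat. Med.*, 40:631–649.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321.

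Stefanski, L. and Carroll, R. (1990). Deconvoluting kernel density estimators. *Statistics*, 21:169–184.

Xiong, Y., Chen, L.-P., and Fan, L. (2026). De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320.
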